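\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ev}{ev}

\begin{document}
\title{\Large\bf Non-coercive first order Mean Field Games with analytic data:\\
branching and the arithmetic of the exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

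\begin{abstract}
Mannucci, Marchi, Mariconda and Tchou proved that, in a class of non-coercive first
order Mean Field Games with analytic data and quadratic Hamiltonian, optimal
trajectories are unique after the starting time. We ask for which Hamiltonians
$|pB(x)|^\gamma/\gamma$, $\gamma>1$, this remains true for all such data in all
dimensions. It does exactly when $\gamma\ge2$ and $\gamma$ is not a fraction with odd
numerator: it holds for $8/3$ and $\pi$, and fails for $3$. When the Hamiltonian is a
sum of $n$ such powers, one for each block of controls, the excluded exponents
$\gamma\ge2$ are the roots of the integer polynomials of degree at most $n$ with odd
constant term. For the other exponents $\gamma\ge2$, every equilibrium with compact
initial support is transported, after the initial time, by homeomorphisms between its
supports. For each excluded exponent $\gamma\ge2$ we construct a strictly monotone game
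whose population stays connected during the first half of the game and is disconnected
at the end. The same condition, with $n=k-1$, decides whether normal geodesics can
branch in analytic $\ell^q$ sub-Finsler structures of rank $k$, where
$q=\gamma/(\gamma-1)\le2$.
\end{abstract}

\section{Introduction}

Consider the Mean Field Game (MFG) system
\begin{equation}\label{MFG}
\left\{\begin{array}{lll}
(i)&-\partial_tu+H(x,Du)=F(x,t,m)&\text{in }\R^d\times(0,T)\\
(ii)&\partial_tm-\diver(m\,D_pH(x,Du))=0&\text{in }\R^d\times(0,T)\\
(iii)&m(0)=m_0,\quad u(x,T)=G(x,m(T))&\text{on }\R^d,
\end{array}\right.
\end{equation}
with a Hamiltonian of power type,
\begin{equation}\label{Ham}
H(x,p)=\frac1\gamma\sum_{j=1}^n\big|(pB(x))^j\big|^\gamma,\qquad\gamma>1.
\end{equation}
Vectors are rows and $B(x)$ is a $d\times d$ matrix which may be singular. The indices
$1,\dots,d$ are split into $n$ nonempty \emph{blocks}, $v^1,\dots,v^n$ are the
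corresponding subvectors of $v\in\R^d$, and $|\cdot|$ is the Euclidean norm. The main
cases are $n=1$, where $H=|pB|^\gamma/\gamma$, and $n=d$, where each component of the
control is paid for separately.

Set $q=\gamma/(\gamma-1)$. Given the evolution $m$ of the population, a player who is
at $x$ at time $t$ picks $\alpha\in L^q([t,T],\R^d)$, moves according to
\begin{equation}\label{dyn}
x'(s)=\alpha(s)B^T(x(s)),\qquad x(t)=x,
\end{equation}
and pays
\begin{equation}\label{cost}
J_t(x,\alpha)=\int_t^T\Big[\frac1q\sum_{j=1}^n|\alpha^j(s)|^q+F(x(s),s,m)\Big]ds
+G(x(T),m(T)).
\end{equation}
We are interested in the following property, called \emph{uniqueness after the starting
time}.
\begin{itemize}
\item[(U)] If $x_*(\cdot)$ is an optimal trajectory for $(x,t)$ and $t<s<T$, then its
restriction to $[s,T]$ is the only optimal trajectory for $(x_*(s),s)$.
\end{itemize}
For $\gamma=2$ and $B=I$ this is classical, see \cite[Lemma 4.9]{C}. When $B$ is
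singular the velocity no longer determines the costate, and the classical proof breaks
down. Mannucci, Marchi, Mariconda and Tchou \cite[Proposition 2.1]{MMMT1} recovered (U)
for $\gamma=2$ when $B$ and $F$ are analytic: optimal trajectories are then analytic
curves, and the identity theorem applies. For a general exponent, the trajectories may
lose analyticity whenever a block of the control vanishes. We ask whether analytic data
still imply (U). The answer turns out to depend on the arithmetic of $\gamma$.

We refer to \cite{LL,HMC,C} for MFG theory. For quadratic Grushin games with $C^2$
data, (U) is replaced in \cite{MMMT2} by uniqueness after a rest time. Games with
Hamiltonian $|pB(x)|^\gamma$, $1\le\gamma\le2$, on groups of Heisenberg type are studied
in \cite{MMT}. In geometry, the counterpart of a failure of (U) is the branching of
geodesics. Normal geodesics of analytic sub-Riemannian structures do not branch, for the
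same reason as in \cite{MMMT1}, while Mietton and Rizzi \cite{MR} showed that they may
branch in $C^\infty$ structures. Strictly abnormal geodesics may branch too
\cite{RSS,RST}, even in an analytic structure \cite{RSS}; such curves play no role in
\eqref{cost}, where the endpoint is free. Magnabosco and Rossi \cite{MaR} found
branching in the Heisenberg group for strictly convex norms which are not $C^1$. We know
of no earlier result in which branching depends on arithmetic properties of the cost.

\medskip
\noindent\underline{Notations and Assumptions}. Let $\mathcal P_1$ be the space of
probability measures on $\R^d$ with finite first moment, with the
Kantorovich--Rubinstein distance. In any dimension we set $\phi(v)=|v|^{\gamma-2}v$.
The inverse of $\phi$ is $v\mapsto|v|^{q-2}v$, and $\phi$ is locally Lipschitz when
$\gamma\ge2$. We assume:
\begin{itemize}
\item[(H1)] $F(\cdot,\cdot,m)$ is analytic on $\R^d\times[0,T]$ for each
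$m\in C([0,T],\mathcal P_1)$;
\item[(H2)] $\|F(\cdot,t,m)\|_{C^2}$ and $\|G(\cdot,m(T))\|_{C^2}$ are bounded
independently of $t$ and $m$;
\item[(H3)] $B=(h_{ij})$ is lower triangular, $h_{11}$ is a nonzero constant, and each
$h_{ij}$ is an analytic function of $x_1,\dots,x_{i-1}$ with finite $C^2$ norm;
\item[(H4)] $m_0$ is a probability measure with compact support.
\end{itemize}
These are the hypotheses of \cite{MMMT1}, where in addition $G$ is continuous and $m_0$
has a bounded density. Our counterexamples meet these two requirements as well.

We understand \eqref{MFG} in the Lagrangian sense, as in \cite{CC}. This covers the
solutions of \cite{MMMT1}, for which $m$ is the image of $m_0$ under a flow of optimal
trajectories.

\begin{definition}\label{def:eq}
A curve $m\in C([0,T],\mathcal P_1)$ with $m(0)=m_0$ is an \emph{equilibrium} if there
is a probability measure $\Pi$ on $C([0,T],\R^d)$, concentrated on the optimal
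trajectories of \eqref{dyn}--\eqref{cost} starting at time $0$, such that
$m(t)=\ev_t\sharp\Pi$ for all $t$. Here $\ev_t$ is the evaluation at time $t$. The
associated value function is $u(x,t)=\inf_\alpha J_t(x,\alpha)$.
\end{definition}

\begin{definition}
A real number $\gamma$ is \emph{$n$-odd} if $P(\gamma)=0$ for some $P\in\Z[X]$ with
$\deg P\le n$ and $P(0)$ odd.
\end{definition}

Our main results are the following.

\begin{theorem}\label{thm:U}
Fix $\gamma>1$, $n\ge1$ and $T>0$. The following statements are equivalent.
\begin{enumerate}
\item Property {\rm(U)} holds for every $d\ge n$, every splitting into $n$ blocks, all
data satisfying {\rm(H1)--(H3)} and every $m\in C([0,T],\mathcal P_1)$.
\item $\gamma\ge2$ and $\gamma$ is not $n$-odd.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:MFG}
Let $\gamma\ge2$, $n\ge1$ and $T>0$.
\begin{enumerate}
\item Suppose that $\gamma$ is not $n$-odd, assume {\rm(H1)--(H4)}, and let $m$ be any
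equilibrium. For $0<s\le t\le T$ there is a homeomorphism
$\Phi_{s,t}:\supp m(s)\to\supp m(t)$ such that $m(t)=\Phi_{s,t}\sharp m(s)$. The
function $u(\cdot,t)$ is differentiable at each point of $\supp m(t)$, and
\begin{equation}\label{flow}
\partial_t\Phi_{s,t}(x)=-D_pH\big(\Phi_{s,t}(x),Du(\Phi_{s,t}(x),t)\big),
\qquad\Phi_{s,s}(x)=x.
\end{equation}
\item Suppose that $\gamma$ is $n$-odd. There is a game with $n$ blocks satisfying
{\rm(H1)--(H4)}, with $m_0$ uniform on a ball, $F$ strictly monotone and $G$ independent
of $m$, which has exactly one equilibrium $m$, and for which $\supp m(t)$ is connected
for $0\le t\le T/2$ and disconnected for $t=T$. One can take $d=n+3$, and $d=3$ if
$n=1$.
\end{enumerate}
\end{theorem}

Strict monotonicity means that
$\int_0^T\!\!\int(F(x,t,m)-F(x,t,\tilde m))\,d(m(t)-\tilde m(t))\,dt>0$ whenever
$m\ne\tilde m$.

\begin{example}
By Gauss's lemma, $\gamma$ is $n$-odd if and only if it is algebraic of degree at most
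$n$ and its primitive minimal polynomial in $\Z[X]$ has odd constant term. Thus (U) holds
with any number of blocks for $\gamma=2,\ 8/3,\ \sqrt6,\ \pi$. It can fail with one
block for $\gamma=3,\ 5/2,\ 7/3$. For $\gamma=\sqrt5$ it holds with one block and can
fail with two. Both kinds of exponents are dense in $[2,\infty)$. Finite smoothness of
$H$ does not decide the matter: $|p|^{8/3}$ is not $C^3$, while $|p|^{1001}$ is
$C^{1000}$.
\end{example}

\begin{example}
For $H=|pB(x)|^3/3$ our counterexample has
\[
B(x)=\diag\big(1,1,h(x_1,x_2)\big),\qquad
h=e^{-x_1^2-x_2^2}\big(x_1^3\cosh^3x_2+\sinh^4x_2\big).
\]
The columns of $B$ satisfy H\"ormander's condition. For $\gamma\ge2$ there is no
counterexample with $d\le2$, see Remark~\ref{rem:two}.
\end{example}

Let us explain where the arithmetic comes from. If $n=1$ and a player stops at time
$0$, the nearby trajectory is expanded in products of integer powers of $t$ and
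$|t|^\gamma$. For $\gamma=3$ these two functions satisfy the analytic relation
$|t|^3+t^3=0$ on one side of $0$ only. For a fraction with even numerator every relation
holds on both sides, and for an irrational exponent there is none. With several blocks
the powers can be nested, and polynomials in $\gamma$ of degree up to $n$ appear as
exponents.

Several tools are borrowed. The concatenation argument is that of \cite{C,MMMT1}.
One-sided convergent series with real exponents are familiar from \cite{Mi,DS}, and our
convergence proof is a fixed point argument of Briot--Bouquet type. What we add is a
two-sided expansion which records a parity and a degree for every exponent. In the
counterexamples, branching occurs at the end of an abnormal arc, as in \cite{MR}, and
magnetic fields are encoded by an extra state variable, as in \cite{Mo,MR}.

Section~\ref{sec:HJ} deals with the control problem behind \eqref{MFG}-(i) and proves
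(U). Section~\ref{sec:ex} contains the counterexamples. Section~\ref{sec:CE} describes
the evolution of the population, and Section~\ref{sec:proof} collects the proofs of the
two theorems. The Appendix treats $\ell^q$ sub-Finsler geodesics, for which the same
phenomenon occurs without any potential.

\section{The Hamilton-Jacobi equation}\label{sec:HJ}

We freeze $m$ and write $f(x,t)=F(x,t,m)$ and $g(x)=G(x,m(T))$. The hypotheses become
\begin{equation}\label{ass}
B\text{ satisfies (H3)},\qquad f\text{ is analytic},\qquad
\sup_t\|f(\cdot,t)\|_{C^2}+\|g\|_{C^2}<\infty.
\end{equation}
An \emph{extremal} is a $C^1$ solution $(x,p)$ of
\begin{equation}\label{ext}
x'=\alpha B^T(x),\qquad p'=-D_x\big(pB(x)\cdot\alpha\big)+D_xf(x,s),\qquad
\alpha^j=\phi\big((pB(x))^j\big),
\end{equation}
where $D_x$ is taken with $p$ and $\alpha$ fixed.

The first two lemmas are standard. They do not need $B$ to be analytic, triangular or
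square, nor $g$ to be bounded. They hold for smooth $f$ as soon as, for some $\Lambda$,
\begin{equation}\label{weak}
\|B\|_{C^2},\quad\sup_t\|D_xf(\cdot,t)\|_{C^1},\quad\|Dg\|_{C^1}\ \le\ \Lambda.
\end{equation}

\begin{lemma}\label{lem:PMP}
Assume \eqref{weak}. For every $(x,t)$ there is an optimal control. Every optimal pair
$(x(\cdot),\alpha)$ comes from an extremal with $p(T)=-Dg(x(T))$, and
$D_xJ_t(x,\alpha)=-p(t)$.
\end{lemma}

\begin{proof}
Minimizing sequences are bounded in $L^q$, and weak convergence of the controls implies
uniform convergence of the trajectories. So a minimizer exists. Given a pair
$(x(\cdot),\alpha)$, let $p$ solve the second equation of \eqref{ext}, which is linear,
with $p(T)=-Dg(x(T))$. The derivative of $J_t$ at $(x,\alpha)$ in the direction
$(v,\beta)$ is
\[
-p(t)\cdot v+\int_t^T\sum_j\big(|\alpha^j|^{q-2}\alpha^j-(pB)^j\big)\cdot\beta^j\,ds.
\]
The remaining statements follow.
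\end{proof}

\begin{lemma}\label{lem:short}
Let $\gamma\ge2$ and assume \eqref{weak}. There is $\ell>0$, depending only on
$\Lambda$, $\gamma$ and the size of $B$, with the following property. If $T-t\le\ell$,
then for each $x$ exactly one extremal satisfies $x(t)=x$ and $p(T)=-Dg(x(T))$. It gives
the unique optimal trajectory for $(x,t)$, and it depends continuously on $x$.
\end{lemma}

\begin{proof}
We have $|p'|\le C(1+|p|^\gamma)$ and $|p(T)|\le\Lambda$. So $|p|\le\Lambda+1$ on
$[t,T]$ if $\ell$ is small. In this region the right-hand side of \eqref{ext} has a
Lipschitz constant $C_1$. Let $(\delta x,\delta p)$ be the difference of two extremals
satisfying the terminal condition, and let $\Delta=\sup|\delta x|+\sup|\delta p|$. Then
\[
\sup|\delta x|\le|\delta x(t)|+C_1\ell\Delta,\qquad
\sup|\delta p|\le\Lambda\sup|\delta x|+C_1\ell\Delta.
\]
For small $\ell$ this gives $\Delta\le2(1+\Lambda)|\delta x(t)|$. We conclude by
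Lemma~\ref{lem:PMP}.
\end{proof}

We now introduce the functions which will replace the analytic ones. For $P\in\Z[X]$ and
$t\ne0$ set
\[
[t]^P:=(\sgn t)^{P(0)}\,|t|^{P(\gamma)}.
\]
For every vector $v$ we have
\begin{equation}\label{rules}
[t]^1=t,\qquad[t]^P[t]^{\tilde P}=[t]^{P+\tilde P},\qquad
\phi\big([t]^Pv\big)=[t]^{(X-1)P}\phi(v).
\end{equation}
A \emph{$k$-monomial} is a function $[t]^P$ with $\deg P\le k$ and $P(\gamma)>0$,
extended by $0$ at $t=0$. Its \emph{exponent} is $P(\gamma)$. Let $\cO_k$ be the set of
two-sided germs at $t=0$, scalar or vector valued, of the form $Y(\mu(t))$, where
$\mu(t)=(\mu_1(t),\dots,\mu_l(t))$ is a finite list of $k$-monomials and $Y$ is analytic
near $0\in\R^l$. Thus $\cO_0$ consists of the analytic germs, $\cO_k\subset\cO_{k+1}$,
and an analytic function of finitely many elements of $\cO_k$ belongs to $\cO_k$.

The arithmetic hypothesis enters through one observation.
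\begin{equation}\label{key}
\parbox{0.82\textwidth}{If $\gamma$ is not $k$-odd and $\deg P\le k$, then the function
$[t]^P$ is determined by the number $P(\gamma)$.}
\end{equation}
Indeed, $P(\gamma)=\tilde P(\gamma)$ forces $P(0)-\tilde P(0)$ to be even. In particular
$[t]^P\equiv1$ if $P(\gamma)=0$, so that $[t]^P\in\cO_k$ whenever $P(\gamma)\ge0$.

\begin{lemma}\label{lem:factor}
Suppose that $\gamma$ is not $k$-odd, and let $w\in\cO_k$ be a nonzero germ. Then
\[
w=[t]^Pv,\qquad\text{with }\deg P\le k,\quad P(\gamma)\ge0,\quad v\in\cO_k,\quad
v(0)\ne0.
\]
In particular, $w(t)\ne0$ for all small $t\ne0$.
\end{lemma}

\begin{proof}
Write $w=\sum_{\nu\in\mathbb N^l}c_\nu\,\mu(t)^\nu$, and let
$\kappa=(\kappa_1,\dots,\kappa_l)$ be the list of exponents. For each $R$, only finitely
many $\nu$ satisfy $\nu\cdot\kappa\le R$. By \eqref{key}, the function $\mu(t)^\nu$
depends only on $\nu\cdot\kappa$. Since $w\ne0$, there is a least $K$ such that
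$c:=\sum_{\nu\cdot\kappa=K}c_\nu\ne0$. Hence
\[
w=c\,[t]^P+\sum_{\nu\cdot\kappa>K}c_\nu\,\mu(t)^\nu,\qquad
P(\gamma)=K,\quad\deg P\le k.
\]
The minimal elements of $\{\nu:\nu\cdot\kappa>K\}$ for the componentwise order satisfy
$\nu\cdot\kappa\le K+\max_i\kappa_i$, so they form a finite set $N$. Assign each
multi-index of the last sum to an element of $N$ lying below it. The sum becomes
$\sum_{\nu\in N}\mu(t)^\nu Y_\nu(\mu(t))$, with convergent power series $Y_\nu$. For
$\nu\in N$ the quotient $\mu(t)^\nu/[t]^P$ is a $k$-monomial. So $v=w/[t]^P$ belongs to
$\cO_k$, and $v(0)=c$.
\end{proof}

We call $P(\gamma)$ the \emph{order} of $w$ and denote it by $\ord w$. The zero germ has
order $+\infty$. The next result is the core of the section.

\begin{proposition}\label{prop:exp}
Let $\gamma\ge2$, let $V$ and $w^1,\dots,w^n$ be analytic vector valued maps, and let
$\zeta$ solve
\begin{equation}\label{ode}
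\zeta'=V\big(t,\zeta,\phi(w^1(\zeta)),\dots,\phi(w^n(\zeta))\big)
\end{equation}
near $t=0$. Let $r$ be the number of indices $j$ with $w^j(\zeta(0))=0$. If $\gamma$ is
not $r$-odd, then $\zeta\in\cO_r$.
\end{proposition}

\begin{proof}
For $S\subset\{1,\dots,n\}$, let $V_S(t,\zeta)$ be the right-hand side of \eqref{ode}
with $\phi(w^j(\zeta))$ replaced by $0$ for all $j\notin S$. Starting from
$S_0=\{j:w^j(\zeta(0))\ne0\}$, we switch on the other blocks one at a time. We construct
sets $S_k\supset S_0$ with $|S_k\setminus S_0|=k$, and $C^1$ germs $\zeta_k\in\cO_k$,
such that
\begin{gather}
\zeta_k'=V_{S_k}(t,\zeta_k),\qquad\zeta_k(0)=\zeta(0),\label{ind1}\\
\ord w^j(\zeta_k)\le\ord w^i(\zeta_k)\qquad\text{for }j\in S_k,\ i\notin S_k.
\label{ind2}
\end{gather}
Since $k\le r$, \eqref{key} and Lemma~\ref{lem:factor} apply at every stage. For $k=0$,
the field $V_{S_0}$ is analytic near $(0,\zeta(0))$, so \eqref{ind1} has an analytic
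solution. The left-hand side of \eqref{ind2} is then $0$.

Suppose that $\zeta_k$ has been constructed. If $w^i(\zeta_k)\equiv0$ for all
$i\notin S_k$, then $\zeta_k$ solves \eqref{ode}. As $\phi$ is locally Lipschitz,
$\zeta=\zeta_k\in\cO_r$ and we are done. This happens at the latest when $k=r$.

Otherwise $k<r$. Choose $i\notin S_k$ for which $K:=\ord w^i(\zeta_k)$ is least, so that
$0<K<\infty$, and put $S_{k+1}=S_k\cup\{i\}$. By \eqref{ind2} and
Lemma~\ref{lem:factor}, for $j\in S_{k+1}$ we have
\[
w^j(\zeta_k)=[t]^{P_j}v_j,\qquad\deg P_j\le k,\quad0\le P_j(\gamma)\le K,\quad
v_j\in\cO_k,\quad v_j(0)\ne0.
\]
Let $P=P_i$. We look for $\zeta_{k+1}$ in the form $\zeta_k+[t]^P\eta$.

\emph{Step 1: the equation for $\eta$.} Call a function of $(t,\eta)$ \emph{regular} if
it equals $\mathcal Y(\mu(t),\eta)$, with $\mu(t)$ a list of $(k+1)$-monomials and
$\mathcal Y$ analytic near the origin. By \eqref{key} and because $\gamma\ge2$, the
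functions $[t]^{P-P_j}$ and $[t]^{(X-2)P_j}$ are regular. For $j\in S_{k+1}$, Taylor's
formula gives
\begin{equation}\label{wj}
w^j(\zeta_k+[t]^P\eta)=[t]^{P_j}\big(v_j+[t]^{P-P_j}\rho_j(t,\eta)\big),
\end{equation}
with $\rho_j$ regular and $\rho_j(t,0)=0$. Since $\phi$ is analytic near $v_j(0)$,
\[
\phi\big(v_j+[t]^{P-P_j}\rho_j\big)=\phi(v_j)+[t]^{P-P_j}\tilde\rho_j(t,\eta)
\]
with $\tilde\rho_j$ regular. From \eqref{rules} we obtain
\begin{align*}
\phi\big(w^j(\zeta_k+[t]^P\eta)\big)
&=\phi\big(w^j(\zeta_k)\big)+[t]^P\,[t]^{(X-2)P_j}\tilde\rho_j(t,\eta)
\qquad(j\in S_{k+1}),\\
\phi\big(w^i(\zeta_k)\big)&=[t]^P\,[t]^{(X-2)P}\phi(v_i).
\end{align*}
So the arguments of $V$ in $V_{S_{k+1}}(t,\zeta_k+[t]^P\eta)$ and in
$V_{S_k}(t,\zeta_k)$ are regular, and they differ by $[t]^P$ times regular functions. By
Taylor's formula again,
\[
V_{S_{k+1}}(t,\zeta_k+[t]^P\eta)-V_{S_k}(t,\zeta_k)=[t]^P\,\mathcal Y(\mu(t),\eta)
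\]
for some regular function $\mathcal Y(\mu(t),\eta)$. We may assume that $\mu_1(t)=t$. We
must solve $([t]^P\eta)'=[t]^P\mathcal Y(\mu(t),\eta)$. It suffices to find a continuous
$\eta$ such that
\begin{equation}\label{fix}
\eta(t)=t\int_0^1\sigma^K\,\mathcal Y\big(\mu(\sigma t),\eta(\sigma t)\big)\,d\sigma.
\end{equation}

\emph{Step 2: solution of \eqref{fix}.} For $\sigma\in[0,1]$ and $t$ of either sign we
have $\mu(\sigma t)=\delta_\sigma\mu(t)$, where
$\delta_\sigma=\diag(\sigma^{\kappa_1},\dots,\sigma^{\kappa_l})$ and the
$\kappa_1,\dots,\kappa_l$ are the exponents. Fix $\varepsilon_0>0$ such that
$\mathcal Y$ is holomorphic near the closed complex polydisc of radius $\varepsilon_0$.
For $\varepsilon<\varepsilon_0$, consider the holomorphic maps $Y$ on the polydisc of
radius $\varepsilon$ in $\mathbb C^l$ which are real at real points and bounded by
$\varepsilon_0$. They form a complete metric space for the uniform distance. The polydisc
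is invariant under $\delta_\sigma$. Because of the factor $\mu_1$, the operator
\[
(\mathcal TY)(\mu)=\mu_1\int_0^1\sigma^K\,
\mathcal Y\big(\delta_\sigma\mu,Y(\delta_\sigma\mu)\big)\,d\sigma
\]
is a contraction of this space when $\varepsilon$ is small. If $Y$ is its fixed point,
then $\eta(t)=Y(\mu(t))$ solves \eqref{fix}. Thus $\zeta_{k+1}=\zeta_k+[t]^P\eta$ belongs
to $\cO_{k+1}$ and satisfies \eqref{ind1}.

Finally, $\eta(0)=0$. By \eqref{wj}, $\ord w^j(\zeta_{k+1})=P_j(\gamma)\le K$ for
$j\in S_{k+1}$. For the other indices,
$w^j(\zeta_{k+1})=w^j(\zeta_k)+O(|t|^K)=O(|t|^K)$. So \eqref{ind2} holds for $k+1$.
\end{proof}

\begin{proposition}\label{prop:U}
Assume \eqref{ass}, and suppose that $\gamma\ge2$ is not $n$-odd.
\begin{enumerate}
\item Let $(x,p)$ and $(\tilde x,\tilde p)$ be extremals on an open interval $I$. If the
set $\{x=\tilde x\}$ has an accumulation point in $I$, then $x\equiv\tilde x$ on $I$.
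\item Property {\rm(U)} holds.
\end{enumerate}
\end{proposition}

\begin{proof}
1. System \eqref{ext} has the form \eqref{ode}, with $\zeta=(x,p)$ and $w^j=(pB(x))^j$.
By Proposition~\ref{prop:exp}, the germ of $x-\tilde x$ at any time of $I$ belongs,
after a translation, to $\cO_n$. At an accumulation point of $\{x=\tilde x\}$ this germ
vanishes, by Lemma~\ref{lem:factor}. So the set of accumulation points is both open and
closed in $I$.

2. Let $x_*$ be optimal for $(x,t)$, and let $\tilde x$ be optimal for $(x_*(s),s)$. By
dynamic programming, the curve which follows $x_*$ on $[t,s]$ and $\tilde x$ on $[s,T]$
is optimal for $(x,t)$. By Lemma~\ref{lem:PMP} it comes from an extremal, and by Point 1
it equals $x_*$.
\end{proof}

\begin{remark}\label{rem:two}
Under \eqref{ass}, if $d\le2$ then (U) holds for every $\gamma\ge2$. Indeed, the
extremals of $x_*$ and of the concatenation have the same control on $[t,s]$, so their
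costates satisfy $(p-\tilde p)B(x_*)=0$ there. If $B(x_*)$ is invertible at some time of
$[t,s]$, the two extremals coincide. Otherwise $d=2$ and $h_{22}(x_{*1})=0$ on $[t,s]$.
If $h_{22}\equiv0$, then $x$ and $w_1=(pB)_1$ solve the closed, locally Lipschitz system
$x'=\phi(w_1)(h_{11},h_{21})$, $w_1'=(D_xf\,B)_1$, and the trajectories coincide. If
$h_{22}\not\equiv0$, then $x_{*1}$ is constant on $[t,s]$, so $pB(x_*)=0$ and
$x_*\equiv x$ there. The analytic function
$\tau\mapsto\big(p(t)+\int_t^\tau D_xf(x,\cdot)\big)B(x)$ then vanishes identically. By
uniqueness for \eqref{ext}, $x_*$ stays at rest up to time $T$. The same applies to the
concatenation.
\end{remark}

\section{The branching examples}\label{sec:ex}

For $\gamma<2$, property (U) fails for an elementary reason, even in the coercive case:
Peano's example of non-uniqueness can be calibrated.

\begin{proposition}\label{prop:sub}
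If $1<\gamma<2$, then {\rm(U)} fails for some data satisfying \eqref{ass} with $d=n$ and
$B=I$.
\end{proposition}

\begin{proof}
Let $S(x_1)=\int_0^{|x_1|}(r^2e^{-r^2})^{1/\gamma}dr$. This function has finite $C^2$
norm because $2/\gamma>1$. Take $g=-S(x_1)$ and
$f=|S'(x_1)|^\gamma/\gamma=x_1^2e^{-x_1^2}/\gamma$. By Young's inequality,
$J_t(x,\alpha)\ge-S(x_1)$. Equality holds when $\alpha_2=\dots=\alpha_d=0$ and
\[
x_1'=\phi(S'(x_1))=\sgn(x_1)\,|x_1|^{2/q}e^{-x_1^2/q}.
\]
Since $2/q<1$, a solution may remain at $0$ or leave $0$ at any time. All these solutions
are optimal.
\end{proof}

In the rest of this section $\gamma\ge2$ is $n$-odd; in particular $\gamma>2$. Time runs
for now in $[-1,1]$. We first choose a curve and a function $h$ which vanishes on exactly
one half of it. Then we find data for which this curve is an extremal. The hyperbolic
functions below serve to keep all the data bounded.

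Define polynomials $e_j$ and positive numbers $\lambda_j$ by
\begin{equation}\label{ej}
e_1=X,\qquad e_j=X+(X-1)e_{j-1},\qquad\lambda_j=e_j(\gamma).
\end{equation}
Each $e_j$ is monic of degree $j$ and vanishes at $0$. For $\xi\in\R^n$ and
$1\le j\le n$ put
\[
\epsilon_1=\gamma,\qquad
\epsilon_j=\gamma+\frac{(\gamma-1)\epsilon_{j-1}}{\cosh^2\xi_{j-1}},\qquad
E_j=\epsilon_j\tanh\xi_j,\qquad
M_j=\sinh\xi_j\prod_{i=1}^{j-1}(\cosh\xi_i)^{(\gamma-1)^{j-i}}.
\]
The function $\epsilon_j\ge\gamma$ depends only on $\xi_1,\dots,\xi_{j-1}$. The vector
field $E=(E_1,\dots,E_n)$ is bounded together with all its derivatives. The triangular
map $M=(M_1,\dots,M_n)$ is an analytic diffeomorphism of $\R^n$. On the positive orthant,
\begin{equation}\label{rec}
M_j=\sinh\xi_j\,\big(M_{j-1}/\tanh\xi_{j-1}\big)^{\gamma-1}\qquad(j\ge2),
\end{equation}
and the derivatives of $\log\sinh\xi_j$ and $\log\tanh\xi_j$ along $E$ are $\epsilon_j$
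and $\epsilon_j/\cosh^2\xi_j$. By induction and analytic continuation,
\begin{equation}\label{lin}
E\cdot DM_j=\lambda_jM_j\qquad\text{on }\R^n.
\end{equation}

Our reference curve $(\bar\xi_0,\bar\xi)$ in $\R\times\R^n$ is defined by
\[
M_j(\bar\xi(t))=|t|^{\lambda_j}\quad(1\le j\le n),\qquad
\bar\xi_0(t)=t\tanh\bar\xi_1(t).
\]
By \eqref{ej}, \eqref{rec} and \eqref{lin},
\begin{equation}\label{curve}
t\,\bar\xi'=E(\bar\xi),\qquad\sinh\bar\xi_1=|t|^\gamma,\qquad
\sinh\bar\xi_j=|t|^\gamma(\tanh\bar\xi_{j-1})^{\gamma-1}\quad(j\ge2).
\end{equation}
Since $|t|^\gamma=t\phi(t)$ and $(q-1)(\gamma-1)=1$, it follows that
\begin{equation}\label{vel}
(\bar\xi_0',\bar\xi_1')=\phi\big(t\,Q(t,\bar\xi_1)\big),\qquad
\bar\xi_j'=\phi\big(t\,W_j(\bar\xi)\big)\quad(j\ge2),
\end{equation}
with the analytic functions
\[
Q=\frac{|\Xi|^{q-2}\,\Xi}{(\cosh\xi_1)^{q-1}},\qquad
\Xi=\Big(t+\frac{\gamma t}{\cosh^2\xi_1},\ \gamma\Big),\qquad
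W_j=\tanh\xi_{j-1}\Big(\frac{\epsilon_j}{\cosh\xi_j}\Big)^{q-1}.
\]

\begin{lemma}\label{lem:h}
There is an analytic function $h(\xi_0,\xi)$ with finite $C^2$ norm which vanishes along
the reference curve for $t\le0$ and is positive along it for $t>0$.
\end{lemma}

\begin{proof}
Let $P\in\Z[X]$ satisfy $P(\gamma)=0$, $\deg P\le n$ and $P(0)$ odd. We can write
$P=\nu_0(1+X)+\sum_{j=1}^n\nu_je_j$ with integers $\nu_j$, and $\nu_0=P(0)$ is odd. The
function $M_0=\xi_0\cosh\xi_1$ equals $t|t|^\gamma$ along the curve. With
$\nu^\pm=\max(\pm\nu,0)$, set
\[
h=e^{-\xi_0^2-|\xi|^2}\Big(\prod_{j=0}^nM_j^{\nu_j^+}+\prod_{j=0}^nM_j^{\nu_j^-}\Big).
\]
Since $P(\gamma)=0$, along the curve both products have the same modulus $|t|^\kappa$,
with $\kappa>0$. Since $\nu_0$ is odd, their sum is $(1+\sgn t)|t|^\kappa$. The $M_j$ and
their derivatives grow at most exponentially, so $\|h\|_{C^2}<\infty$.
\end{proof}

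The next lemma provides the forces which drive the curve: a potential and a magnetic
field. We write $\partial_i=\partial/\partial\xi_i$ and
\[
(\bar w_0,\bar w_1)=t\,Q(t,\bar\xi_1),\qquad\bar w_j=t\,W_j(\bar\xi)\quad(j\ge2).
\]

\begin{lemma}\label{lem:force}
There are analytic functions $\hat f(\xi_0,\xi,t)$ and $A(\xi)=(A_1,\dots,A_n)$, with
spatial $C^2$ norms bounded for $|t|\le1$, such that along the reference curve
$A\cdot\bar\xi'=0$ and
\begin{equation}\label{force}
\bar w_i'=\partial_i\hat f+A_i+t\sum_{j=1}^n(\partial_jA_i-\partial_iA_j)\,\bar\xi_j'
\qquad(0\le i\le n),
\end{equation}
where $A_0=0$. If $n=1$, then $A=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the first block.} By \eqref{curve},
$(\bar w_0',\bar w_1')=R(t,\bar\xi_1)$, where
\[
R=(R_0,R_1)=Q+t\,\partial_tQ+\gamma\tanh\xi_1\,\partial_1Q.
\]
For $|t|\le1$, $R$ and its derivatives in $\xi_1$ are $O(e^{-(q-1)|\xi_1|})$. Hence
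\[
f_1=\int_0^{\xi_1}\Big(R_1(t,r)+\frac{t\,R_0(t,r)}{\cosh^2r}\Big)dr
+R_0(t,\xi_1)\sin(\xi_0-t\tanh\xi_1)
\]
is analytic and bounded in $C^2$. Wherever $\xi_0=t\tanh\xi_1$ we have
$(\partial_0f_1,\partial_1f_1)=R$.

\emph{Step 2: the other blocks.} Put $\beta_1=0$ and $\beta_j=W_j+E\cdot DW_j$ for
$j\ge2$, so that $\bar w_j'=\beta_j(\bar\xi)$ for $j\ge2$. On the positive orthant,
\eqref{rec} gives $E_jW_j=W_j^\gamma M_j/M_{j-1}^{\gamma-1}$. By \eqref{lin}, and since
$\lambda_j-(\gamma-1)\lambda_{j-1}=\gamma$, we get
\[
E\cdot D(E_jW_j)=\gamma E_j\beta_j\qquad(j\ge2).
\]
This identity extends to $\R^n$ by analyticity. Therefore the $1$-form
\[
\omega=\sum_{j=1}^n\beta_j\,d\xi_j-df_2,\qquad\text{where}\quad
f_2=\frac1\gamma\sum_{j=2}^nE_jW_j,
\]
satisfies $\omega(E)=0$. The function $f_2$ and the coefficients of $\omega$ are analytic
and bounded with all their derivatives. Let $\Psi_s$ be the flow of $-E$. In the manner
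of the Poincar\'e lemma, set
\[
A=\sum_{j=1}^nA_j\,d\xi_j:=\int_0^\infty e^{-s}\,\Psi_s^*\omega\,ds.
\]

The matrix $-DE$ is bounded and triangular, with nonpositive diagonal entries
$-\epsilon_j/\cosh^2\xi_j$. So the linearized flow from time $s'$ to time $s\ge s'$ has
norm at most $C(1+s-s')^{n-1}$. The higher derivatives of $\Psi_s$ solve the same linear
system, with a source which is a polynomial, with bounded coefficients, in the
derivatives of lower order. By induction, each derivative of $\Psi_s$ grows at most
polynomially in $s$, uniformly in $\xi$. Hence $A$ is well defined and bounded with all
its derivatives.

In the coordinates $M$ the flow is $(e^{-\lambda_js}M_j)_j$, by \eqref{lin}. Each cube
centred at $0$ has arbitrarily thin complex neighbourhoods which are invariant under this
flow. On one of them the coefficients of $\omega$ are holomorphic and bounded, and the
integral converges uniformly there. So $A$ is analytic.

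Since $\omega(E)=0$, we have $A(E)=0$, and thus $A\cdot\bar\xi'=0$ by \eqref{curve}.
Integration by parts in $s$ gives $A+\mathcal L_EA=\omega$. By Cartan's formula
$\mathcal L_EA=\iota_EdA$, so that
\[
\partial_if_2+A_i+\sum_{j=1}^n(\partial_jA_i-\partial_iA_j)E_j=\beta_i
\qquad(1\le i\le n).
\]
As $E(\bar\xi)=t\bar\xi'$, \eqref{force} holds with $\hat f=f_1+f_2$.
\end{proof}

We now define the control problem. The state is $x=(\xi_0,\xi,y,z)\in\R^{n+3}$ and the
control is $\alpha=(a_0,a,a_y,a_z)$, with $a=(a_1,\dots,a_n)$. The dynamics and the
running cost are
\begin{equation}\label{model}
\xi_0'=a_0,\quad\xi'=a,\quad y'=A(\xi)\cdot a,\quad z'=h(\xi_0,\xi)\,a_z,\qquad
f=\hat f+\sin y.
\end{equation}
The control $a_y$ has no effect; it only makes the matrix square. This matrix satisfies
(H3). The $n$ blocks are
\[
(a_0,a_1,a_y,a_z),\qquad a_2,\qquad\dots,\qquad a_n.
\]
If $n=1$ we delete $y$, $a_y$ and the term $\sin y$. Then $d=3$ and $B=\diag(1,1,h)$.

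\begin{lemma}\label{lem:two}
On some interval $[-\tau_0,\tau_0]$, problem \eqref{model} has two extremals
$(x^\pm,p^\pm)$ with $p_z^\pm\equiv\pm1$ which are exchanged by the reflection
$(z,p_z)\mapsto(-z,-p_z)$, and such that $z^+(t)=0$ for $t\le0$ and $z^+(t)>0$ for $t>0$.
\end{lemma}

\begin{proof}
Put $w_i=p_{\xi_i}+p_yA_i$ for $0\le i\le n$. Then $pB=(w_0,\dots,w_n,0,p_zh)$, and the
adjoint equations are equivalent to $p_y'=\cos y$, $p_z'=0$ and
\[
w_i'=\partial_i\hat f+A_i\cos y+p_y\sum_{j=1}^n(\partial_jA_i-\partial_iA_j)a_j
-p_za_z\,\partial_ih.
\]
By \eqref{vel} and Lemma~\ref{lem:force}, the curve $\bar x=(\bar\xi_0,\bar\xi,0,0)$ is
an extremal on $[-1,1]$, with $w_i=\bar w_i$, $p_y=t$ and $p_z=0$.

On a time interval where $h$ vanishes along an extremal, we have $a_z=0$, and the
constant $p_z$ can be changed freely. By Lemma~\ref{lem:h}, we may therefore replace
$p_z=0$ by $p_z=\pm1$ on $[-1,0]$. Let $(x^\pm,p^\pm)$ be the continuations of these two
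extremals to small positive times. The system is invariant under the reflection, which
thus exchanges them. Along $x^+$,
\[
z'=|(w_0,w_1,h)|^{\gamma-2}h^2\ge|h|^\gamma.
\]
Suppose that $z^+(t_0)=0$ for some $t_0>0$. Then $h$ vanishes along $x^+$ on $[0,t_0]$,
and we can reset $p_z$ to $0$ on this interval. By the Cauchy--Lipschitz theorem,
$x^+=\bar x$ on $[0,t_0]$. This contradicts Lemma~\ref{lem:h}.
\end{proof}

It remains to choose a terminal cost for which both extremals are globally optimal.

\begin{proposition}\label{prop:branch}
Let $\gamma\ge2$ be $n$-odd and let $T>0$. Let $d=n+3$, or $d=3$ if $n=1$, and write
$z=x_d$. There exist data with $n$ blocks satisfying \eqref{ass}, a closed ball $\Omega$
centred at a point $x^\circ\in\{z=0\}$, and continuous maps
$\Phi^\pm:\Omega\times[0,T]\to\R^d$ with the following properties.
\begin{enumerate}
\item If $x\in\Omega^\pm:=\Omega\cap\{\pm z\ge0\}$, then $\Phi^\pm(x,\cdot)$ is an
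optimal trajectory for $(x,0)$. It is the only one if $z\ne0$.
\item $\Phi^+(x^\circ,t)=\Phi^-(x^\circ,t)$ if and only if $t\le T/2$.
\item $\Phi^\pm(\Omega,T)\subset\{\pm z>0\}$.
\end{enumerate}
In particular, {\rm(U)} fails.
\end{proposition}

\begin{proof}
We first work on $[-\tau,\tau]$ with $\tau\le\tau_0$. Let $x^\circ=x^\pm(-\tau)$ and
\[
g_0(x)=-\sum_{i<d}p_i^+(\tau)\sin\big(x_i-x_i^+(\tau)\big),\qquad g_\pm=g_0\mp z.
\]
Then $p^\pm(\tau)=-Dg_\pm(x^\pm(\tau))$, and \eqref{weak} holds for $g_\pm$ with
$\Lambda$ independent of $\tau$. Fix $\tau$ so small that Lemma~\ref{lem:short} applies.
For the terminal cost $g_\pm$, each starting point $x$ has a unique optimal trajectory
$\Phi^\pm(x,\cdot)$. It is continuous in $x$, and $\Phi^\pm(x^\circ,\cdot)=x^\pm$.

Let $J^\pm$ and $u_\pm$ be the corresponding costs and values at time $-\tau$. The data
$B$, $f$ and $g_0$ do not depend on $z$, and the sign of $a_z$ can be reversed at no
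cost. Hence $u_\pm=v\mp z$, with the same function $v$ of the other variables.

Take $\chi\in C_c^\infty((0,\infty))$ with $0\le\chi\le1$ and $\chi=1$ near $z^+(\tau)$,
and set
\[
g=g_0-|z|\,\chi(|z|).
\]
This function is smooth, has finite $C^2$ norm, and satisfies $g\ge\min(g_+,g_-)$. Choose
$\Omega$ so small that $\pm z>0$ and $g=g_\pm$ on $\Phi^\pm(\Omega,\tau)$. Let $J$ be the
cost with terminal datum $g$. For $x\in\Omega^+$ and any control,
\[
J\ge\min(J^+,J^-)\ge\min(u_+(x),u_-(x))=u_+(x),
\]
and $\Phi^+(x,\cdot)$ attains this bound. If $z>0$ then $u_-(x)>u_+(x)$. In that case
every optimal control satisfies $J^+=u_+(x)$, so its trajectory is $\Phi^+(x,\cdot)$. The
argument for $\Omega^-$ is symmetric. By Lemma~\ref{lem:two}, $x^+(t)=x^-(t)$ if and only
if $t\le0$.

Finally, let $\sigma=2\tau/T$. Replace $f$ by $\sigma^qf(x,\sigma(t-T/2))$ and $g$ by
$\sigma^{q-1}g$. This affine change of time transfers the problem to $[0,T]$ and
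multiplies all costs by $\sigma^{q-1}$.
\end{proof}

\section{The continuity equation}\label{sec:CE}

We now draw the consequences for the population, first when (U) holds and then in the
example above.

\begin{proposition}\label{prop:flow}
Let $\gamma\ge2$, and assume \eqref{ass}, {\rm(H4)} and {\rm(U)}. Let $\Gamma$ be the set
of optimal trajectories which start from $\supp m_0$ at time $0$.
\begin{enumerate}
\item $\Gamma$ is compact in $C([0,T],\R^d)$, and $\ev_t$ is injective on $\Gamma$ for
$0<t\le T$.
\item Let $x_*\in\Gamma$ have costate $p$, and let $0<t\le T$. Then $u(\cdot,t)$ is
differentiable at $x_*(t)$, with gradient $-p(t)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Comparison with $\alpha=0$ shows that all optimal controls lie in a bounded subset of
$L^q$. For controls in this set, $J_t(\cdot,\alpha)$ has uniformly bounded first and
second derivatives, by Gronwall's lemma. In particular $u(\cdot,t)$ is continuous. By weak
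compactness and lower semicontinuity, optimal trajectories with converging starting points
have a subsequence which converges uniformly to an optimal trajectory.

1. Compactness follows. If two elements of $\Gamma$ meet at a time $t>0$, then by (U) they
meet at time $T$. Their costates agree at time $T$ as well, so the two extremals coincide
by the Cauchy--Lipschitz theorem.

2. The case $t=T$ is clear. Let $t<T$, $x=x_*(t)$ and $x_k\to x$. Let $p_k$ be the costate
of an optimal trajectory for $(x_k,t)$. Using each optimal control from the other starting
point, Lemma~\ref{lem:PMP} gives
\[
-p_k(t)\cdot(x_k-x)-C|x_k-x|^2\le u(x_k,t)-u(x,t)\le-p(t)\cdot(x_k-x)+C|x_k-x|^2.
\]
By compactness and (U), the endpoints of these trajectories converge to $x_*(T)$. So
$p_k(T)\to p(T)$, and then $p_k(t)\to p(t)$ by continuous dependence in \eqref{ext}.
\end{proof}

\begin{proposition}\label{prop:game}
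Take the data $B,f,g$ of Proposition~\ref{prop:branch}, and let $m_0$ be the uniform
probability on $\Omega$. Let $\bar\Pi$ be the image of $m_0$ under the map which sends
almost every $x\in\Omega^\pm$ to $\Phi^\pm(x,\cdot)$, and let
$\bar m(t)=\ev_t\sharp\bar\Pi$. Set $G=g$ and
\[
F(x,t,m)=f(x,t)+\int_0^T\!\!\int_{\R^d}e^{-|x-\tilde x|^2-(t-s)^2}\,
d\big(m(s)-\bar m(s)\big)(\tilde x)\,ds.
\]
Then {\rm(H1)--(H4)} hold, $F$ is strictly monotone, and $\bar m$ is the only equilibrium.
\end{proposition}

\begin{proof}
The integral is the convolution of a Gaussian with a signed measure of total variation at
most $2T$. So it is analytic, with uniformly bounded derivatives. The Gaussian has a
positive Fourier transform, which gives strict monotonicity. Since
$F(\cdot,\cdot,\bar m)=f$, the curve $\bar m$ is an equilibrium by
Proposition~\ref{prop:branch}.

Uniqueness follows from the argument of Lasry and Lions \cite{LL}. Let $m$ be an
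equilibrium, with measure $\Pi$, and put $\psi=F(\cdot,\cdot,m)-f$. For a curve
$x(\cdot)$, let $\mathcal J(x(\cdot))$ be the least cost, for the data $f$ and $g$, of a
control which generates it. Both $\Pi$ and $\bar\Pi$ have initial marginal $m_0$, so their
optimality gives
\[
\int\mathcal J\,d\bar\Pi\le\int\mathcal J\,d\Pi,\qquad
\int\mathcal J\,d\Pi+\int_0^T\!\!\int\psi\,dm(t)\,dt
\le\int\mathcal J\,d\bar\Pi+\int_0^T\!\!\int\psi\,d\bar m(t)\,dt.
\]
All the terms are finite. Adding, we get $\int_0^T\!\int\psi\,d(m(t)-\bar m(t))\,dt\le0$,
whence $m=\bar m$.
\end{proof}

\section{Proof of the main Theorems}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:U}]
Statement 2 implies Statement 1 by Proposition~\ref{prop:U}. If Statement 2 fails, then
either $\gamma<2$, or $\gamma\ge2$ is $n$-odd. Propositions~\ref{prop:sub} and
\ref{prop:branch} give counterexamples in the two cases, with $F=f$ and $G=g$.
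\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:MFG}]
1. Let $\Pi$ be as in Definition~\ref{def:eq}. By Proposition~\ref{prop:U}, we can apply
Proposition~\ref{prop:flow}. The set $\supp\Pi\subset\Gamma$ is compact, so
$\supp m(t)=\ev_t(\supp\Pi)$. For $t>0$ the continuous injective map $\ev_t$ is a
homeomorphism from $\supp\Pi$ onto $\supp m(t)$. Thus $\Phi_{s,t}=\ev_t\circ\ev_s^{-1}$ is
a homeomorphism which sends $m(s)$ to $m(t)$. Along an optimal trajectory,
$x'=D_pH(x,p)$ and $p=-Du$. Since $H$ is even in $p$, this is \eqref{flow}.

2. Take the game of Proposition~\ref{prop:game}. Its unique equilibrium satisfies
\[
\supp\bar m(t)=\Phi^+(\Omega^+,t)\cup\Phi^-(\Omega^-,t).
\]
Both sets on the right are compact and connected. By Proposition~\ref{prop:branch}, they
share the point $\Phi^\pm(x^\circ,t)$ for $t\le T/2$, and they are disjoint for $t=T$.
\end{proof}

\appendix
\section{Appendix: the sub-Finsler case}

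The examples of Section~\ref{sec:ex} use a time-dependent potential which brings the
player to a halt. With one more block, no potential is needed.

Consider $k$ pointwise independent analytic vector fields $Z_j$ on an open subset of
$\R^d$. Give a curve with $x'=\sum_j\alpha_jZ_j(x)$ the length
$\int\|\alpha\|_{\ell^q}\,dt$. We call this an analytic $\ell^q$ structure of rank $k$.
Its \emph{normal geodesics} are the trajectories of \eqref{ext} when $f=0$, $B$ is the
$d\times k$ matrix with columns $Z_j$, and all the blocks have size one.

\begin{theorem}
Let $1<q\le2$, $\gamma=q/(q-1)$ and $k\ge2$.
\begin{enumerate}
\item Suppose that $\gamma$ is not $(k-1)$-odd. In any analytic $\ell^q$ structure of rank
$k$, two normal geodesics defined on the same interval coincide as soon as they agree on a
nontrivial subinterval.
\item Suppose that $\gamma$ is $(k-1)$-odd. There is a bracket-generating analytic $\ell^q$
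structure of rank $k$ near $0\in\R^{k+2}$ with two length-minimizing normal geodesics on
some interval $[-\tau,\tau]$ which agree for $t\le0$ and on no interval $[0,\varepsilon]$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The Hamiltonian is constant along an extremal. If it is zero, the geodesic is constant.
Otherwise at most $k-1$ blocks vanish at any given time. By Proposition~\ref{prop:exp}, all
the germs of a normal geodesic belong to $\cO_{k-1}$. We conclude as in
Proposition~\ref{prop:U}.

2. Let $n=k-1$, let $\lambda_1,\dots,\lambda_n$ be as in \eqref{ej}, and let $\lambda_0=1$.
We reuse the letters of Section~\ref{sec:ex} for simpler objects on $\R^{n+1}$, with
coordinates $\xi_0,\dots,\xi_n$:
\[
E=\sum_{j=0}^n\lambda_j\xi_j\partial_j,\qquad W_1=\lambda_1^{q-1},\qquad
W_j=\lambda_j^{q-1}\xi_{j-1}\ \ (j\ge2),\qquad N=1+\sum_{j=1}^n\lambda_j\xi_jW_j.
\]
The curve $c(s)=(s,|s|^{\lambda_1},\dots,|s|^{\lambda_n})$ satisfies $sc'=E(c)$,
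$c_j'=\phi(sW_j(c))$ for $j\ge1$, and $\|c'\|_{\ell^q}^q=N(c)$. When it is parametrized by
arc length $t$, with $t=0$ at the origin, its velocity $a$ is therefore given by
\[
a_j=\phi(\theta_j(c)),\qquad\theta_0=N^{-1/\gamma},\quad
\theta_j=N^{-1/\gamma}\xi_0W_j\quad(j\ge1).
\]
The form $\omega=\sum_{j=0}^n(E\cdot D\theta_j)\,d\xi_j$ is analytic near $0$. From
\eqref{ej} we get $E\cdot D(\xi_jW_j)=q(\lambda_j-1)\xi_jW_j$. Hence
$N+\frac1qE\cdot DN=1+\sum_{j\ge1}\lambda_j^2\xi_jW_j$. Since
$\sum_{j\ge0}\lambda_j\xi_j\theta_j=\xi_0N^{1/q}$, it follows that
\[
\omega(E)=E\cdot D\big(\xi_0N^{1/q}\big)-\sum_{j=0}^n\lambda_j^2\xi_j\theta_j=0.
\]
Let $\Psi_s$ be the linear flow of $-E$, and let $A=\int_0^\infty\Psi_s^*\omega\,ds$. The
integral converges because $\Psi_s^*d\xi_j=e^{-\lambda_js}d\xi_j$. As in
Lemma~\ref{lem:force}, $A$ is analytic on a small cube, $A(E)=0$ and $\iota_EdA=\omega$.
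Along $c$ this means
\begin{equation}\label{lorentz}
\frac d{dt}\theta_j(c)=(\iota_adA)_j\qquad(0\le j\le n).
\end{equation}

Let $P=\nu_0+\sum_{j=1}^n\nu_je_j$ vanish at $\gamma$, with integers $\nu_j$ and $\nu_0$
odd. The polynomial $h=\prod_{j=0}^n\xi_j^{\nu_j^+}+\prod_{j=0}^n\xi_j^{\nu_j^-}$ vanishes
along $c$ for $t\le0$. Define
\[
Z_0=\partial_0+A_0\partial_y+h^2\partial_z,\qquad Z_j=\partial_j+A_j\partial_y
\quad(1\le j\le n).
\]
With $w_j=p\cdot Z_j$, the adjoint equations say that $p_y$ and $p_z$ are constant and that
\[
w'=p_y\,\iota_adA+p_z\,\iota_ad(h^2d\xi_0).
\]
By \eqref{lorentz}, the horizontal lift of $c$ through the origin is a normal geodesic, with
$w=\theta(c)$, $p_y=1$ and $p_z=0$. For $t\le0$ we may also take $p_z=1$, because
$D(h^2)=0$ there. Continue this second extremal to positive times.

If the two geodesics agreed on $[0,\varepsilon]$, they would have the same $a$, hence the
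same $w$. This would force $a_0\,\partial_j(h^2)=0$ along $c$ for all $j\ge1$. But
$\nu_j\ne0$ for some $j\ge1$, and for this index $a_0$, $h$ and $\partial_jh$ are all
positive along $c$ for $t>0$. So the geodesics branch.

The forms $dA$ and $d(h^2d\xi_0)$ are linearly independent over $\R$. Indeed, the second
one is nonzero and vanishes along $c$ for $t<0$, where the first one does not, by
\eqref{lorentz}. The iterated brackets of the $Z_j$ are the fields whose $y$ and $z$
components are corresponding partial derivatives of the coefficients of these two forms. By
analyticity they span the $(y,z)$ plane at every point. So the structure is
bracket-generating.

Finally, cut off the fields outside a neighbourhood of the origin and apply
Lemma~\ref{lem:short} with a linear terminal cost. For small $\tau$, each of the two
geodesics minimizes $\int_{-\tau}^\tau\|\alpha\|_{\ell^q}^q\,dt$ among the curves with the
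same endpoints. Since it has constant speed, it minimizes the length among the curves which
stay in that neighbourhood. The other curves are longer when $\tau$ is small.
\end{proof}

\end{document}
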